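\documentclass[12pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{mydef}{Definition}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\err}{\mathsf{erf}}
\newcommand{\nall}{n_{\mathrm{all}}}
\newcommand{\nsome}{n_{\mathrm{some}}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{\textbf{A Counting Approach to the Power of Revealed Preference Tests}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Gauthier, Malhotra and Troccoli Moretti bound the number of random budgets that a revealed preference test needs in order to detect a Lipschitz choice function at distance $\varepsilon$ from the null. Their proof relies on the theory of fat-shattering dimension. We give a self-contained proof whose only probabilistic step is a union bound over the possible sets of unsampled cells in a grid. It needs no further assumptions, has explicit constants, and lowers their sample size by a factor of order at least $1/\varepsilon$. We also correct the threshold in their statement. It should be the sample size at which every rationalizer of the data is accurate, which is how their proof uses it. If it is instead the sample size of the best learning algorithm, the statement is false, although on nondegenerate domains it holds up to a constant factor.
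\end{abstract}

\bigskip
\noindent\textbf{Keywords}: revealed preference, statistical power, sample complexity, missing mass

\noindent\textbf{JEL classification}: C12, C14, D11

\section{Introduction}

An analyst whose data pass a revealed preference (RP) test would like to know whether a decision maker (DM) who violates the model would have been caught. \citet{GMT}, henceforth GMT, answer this question when budgets are drawn at random and choices are $L$-Lipschitz in prices and income. Their main result (Theorem~3.1, with the sample size supplied by their Lemma~1) says that, with $\ell$ goods,
\begin{equation}\label{eq:gmt}
O\!\left(\frac{1}{\varepsilon^{2}}\left(\ln^{2}\!\Big(\frac1\varepsilon\Big)\Big(\frac{L}{\varepsilon}\Big)^{\ell+1}+\ln\frac1\delta\right)\right)
\end{equation}
observations give power $1-\delta$ against every choice function more than $\varepsilon$ away from the null. They bound the fat-shattering dimension of the Lipschitz class and then invoke a general learning theorem, which carries the weight of the proof. This paper shows that neither step is needed.

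To see why, divide the price--income domain into $N$ small cells. A Lipschitz function that fits the data is close to the truth throughout every cell containing an observation. A false model can therefore survive only if the empty cells together have substantial probability, say at least $t$. There are only $2^N$ collections of cells, and $n$ draws miss a given collection of probability at least $t$ with probability at most $e^{-nt}$. The false model thus survives with probability at most $2^Ne^{-nt}$. Taking both $t$ and the variation within a cell to be of order $\varepsilon$ shows that
\begin{equation}\label{eq:ours}
O\!\left(\frac{1}{\varepsilon}\left(\Big(\frac{L}{\varepsilon}\Big)^{\ell+1}+\ln\frac1\delta\right)\right)
\end{equation}
observations suffice. This is the whole argument.

One point in the statement needs care. GMT phrase their theorem in terms of a threshold $n(\varepsilon,\delta)$, which they bound by \eqref{eq:gmt}. They define it as the least sample size at which \emph{some} algorithm is accurate. Their proof uses it as a sample size at which \emph{every} function fitting the data is accurate. We prove the theorem and the bound in full generality for the second threshold. For the first, no proof is possible: we give a counterexample, and show that a constant factor repairs the statement on nondegenerate domains.

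Section~\ref{sec:setup} fixes notation. Section~\ref{sec:results} states the main result (Lemma~\ref{lem:learn} and Theorem~\ref{thm:main}), whose complete proof occupies Appendices~\ref{app:lemma} and~\ref{app:main}. Section~\ref{sec:eff}, which the main result does not use, compares the two thresholds. Section~\ref{sec:conclusion} closes the paper.

\subsection{Related Literature}

RP tests on finite data go back to \citet{afriat} and \citet{varian}. \citet{bronars} measures their power against uniformly random choice, and \citet{crawfordtian} study how their empirical content declines with the number of goods. The framework we use, and the observation that accuracy of all rationalizers yields power, are due to GMT. Their sample size comes from \citet{beigmanvohra}, who introduced fat-shattering arguments into demand analysis.

The ingredients of our proof are standard in other settings. Splitting an error between occupied and empty cells is the textbook analysis of nearest-neighbor rules \citep[Chapter~19]{ssbd}. The union bound is the Occam's razor argument of \citet{blumer}, applied to unions of cells. Our contribution is to observe that these two steps alone prove the theorem.

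The probability of the empty cells is known as the missing mass, and that literature offers the shortest alternative routes we know. One may bound its expectation \citep{berend} and then apply the concentration theorem of \citet{mcallester}; \citet{hanneke} use such concentration on a partition. The expectation alone is not enough, since Markov's inequality would put $1/\delta$ in place of $\ln(1/\delta)$. Alternatively, \citet{maurer22,maurer23} uses martingale tail inequalities to control the missing mass and the risk of Lipschitz losses by sequential nearest-neighbor distances. These distances can in turn be bounded as in \citet{kulkarni}. Both routes require a concentration inequality and a separate estimate of the quantity around which concentration occurs. The union bound replaces both.

Section~\ref{sec:eff} also draws on known ideas. Gaps between the best and the worst consistent learner are familiar in learning theory; see, for example, \citet{attias}. The midpoint interpolant and the rate $n^{-1/d}$ for uniform samples in dimension $d$ appear in \citet{hinrichs}. The order in our Proposition~\ref{prop:sharp} can also be reached by the martingale route above, and we do not claim it as new. Summation over scales is familiar from \citet{dudley}, and our lower bound is the usual unseen-points argument, as in \citet{ehkv}.

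\section{Setup}\label{sec:setup}

We work in the model of GMT. The consumption space $Y\subset\mathbb{R}^\ell_{\ge0}$ is compact and convex. Price--income pairs $z=(p,I)$ range over $Z=\mathcal{P}\times\mathcal{I}$, where $\mathcal{P}\subset\mathbb{R}^\ell_{>0}$ is compact and $\mathcal{I}=[a,b]\subset\mathbb{R}_{>0}$. The budget at $z$ is $B(z)=\{y\in Y:p\cdot y\le I\}$. For a fixed $L>0$, the class $\cG$ consists of all $x:Z\to Y$ such that
\[
x(z)\in B(z)\quad\text{and}\quad\|x(z)-x(z')\|\le L\|z-z'\|\qquad\text{for all }z,z'\in Z,
\]
with Euclidean norms. We write $d=\ell+1$, let $M>0$ be an upper bound on the diameter of $Y$, and let $R>0$ be the diameter of a cube in $\mathbb{R}^d$ containing $Z$.

The DM's choice function is some $g\in\cG$. The analyst draws $z_1,\dots,z_n$ independently from an arbitrary Borel probability measure $\mu$ on $Z$ and observes $D_n=\big((z_i,g(z_i))\big)_{i=1}^n$, each budget being recorded by its price--income pair. A \emph{rationalizer} of a dataset is an $x\in\cG$ that reproduces all its choices. Distances are measured by
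\[
\err_\mu(x,x')=\int_Z\|x(z)-x'(z)\|\,\mathrm{d}\mu(z).
\]
Given $\cF\subset\cG$, put $\cF(\varepsilon)=\{x\in\cG:\inf_{f\in\cF}\err_\mu(x,f)\le\varepsilon\}$. The hypotheses are
\[
\mathbf{H}_0:g\in\cF\qquad\text{vs.}\qquad\mathbf{H}_1:g\in\cG\setminus\cF(\varepsilon).
\]
A \emph{test} is a measurable rule that accepts or rejects each dataset. Its \emph{size} is the supremum of its rejection probability over $g\in\cF$, and its \emph{power} against an alternative $g$ is its rejection probability under $g$.

\begin{mydef}[RP Characterization]\label{def:rp}
A test is an \emph{RP characterization} of $\cF$ if (i) it accepts every dataset that has a rationalizer in $\cF$, and (ii) it rejects every dataset that is rejected by some test with property (i).
\end{mydef}

Throughout, ``with probability at least $1-\delta$'' means ``on a measurable event of probability at least $1-\delta$.''

\section{Finite-Sample Theory}\label{sec:results}

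We first bound the sample size at which all rationalizers are accurate, and then read off the power of the test.

\subsection{Learnability by Every Rationalizer}

\begin{mydef}[Sample Complexities]\label{def:n}
Let $\varepsilon>0$ and $\delta\in(0,1)$.
\begin{enumerate}
\item[(i)] $\nall(\varepsilon,\delta)$ is the least $n$ such that, for all $g\in\cG$ and all $\mu$, with probability at least $1-\delta$ every rationalizer $x$ of $D_n$ satisfies $\err_\mu(x,g)<\varepsilon$.
\item[(ii)] $\nsome(\varepsilon,\delta)$ is the least $n$ for which some rule $D_n\mapsto h\in\cG$ achieves $\err_\mu(h,g)<\varepsilon$ with probability at least $1-\delta$, for all $g\in\cG$ and all $\mu$.\footnote{The order of quantifiers in GMT's Definition~3 would also let the rule depend on $g$ and $\mu$. We take the standard reading. Allowing such dependence can only lower $\nsome$, so the counterexample in Proposition~\ref{prop:counter} covers that reading too.}
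\end{enumerate}
\end{mydef}

A rule may return any rationalizer, so $\nsome\le\nall$. GMT define $n(\varepsilon,\delta)$ as $\nsome$, whereas the probability bound displayed at the start of their proof of Theorem~3.1 is the defining property of $\nall$. The following lemma bounds both.

\begin{lem}\label{lem:learn}
For all $\varepsilon>0$ and $\delta\in(0,1)$,
\[
\nall(\varepsilon,\delta)\ \le\ \bar n(\varepsilon,\delta):=\left\lceil\frac{2M}{\varepsilon}\left(\Big\lceil\frac{4LR}{\varepsilon}\Big\rceil^{\ell+1}\ln2+\ln\frac1\delta\right)\right\rceil .
\]
\end{lem}

For $\varepsilon\le1/e$ and $\delta\le1/2$, the quantity $\bar n$ is of order \eqref{eq:ours}, with an implied constant depending only on $M$, $R$ and $\ell$. In particular, it satisfies the bound \eqref{eq:gmt}.

\subsection{The Power Bound}

\begin{thm}\label{thm:main}
Let $\cF\subset\cG$ have an RP characterization $\cT$, and let $\varepsilon>0$ and $\delta\in(0,1)$. Suppose $n\ge\nall(\varepsilon,\delta)$, which holds in particular if $n\ge\bar n(\varepsilon,\delta)$. Then, for every $\mu$, the test $\cT$ has size zero and has power at least $1-\delta$ against every $g\in\cG$ with
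\[
\inf_{f\in\cF}\err_\mu(g,f)\ge\varepsilon ,
\]
and hence against every $g\in\cG\setminus\cF(\varepsilon)$.
\end{thm}

In words, one explicit sample size serves for all null classes, all $\varepsilon$-distant alternatives and all sampling distributions. At $n\ge\bar n$, the event on which our proof guarantees rejection is that the empty cells have small probability. This event depends on the sampled budgets and not on the DM's choices.

\begin{rem}
GMT's Theorems~3.2 and~3.3, with $\nall$ as the threshold, follow by fixing $n$ and letting $\delta$, respectively $\varepsilon$, range over the values for which $\nall(\varepsilon,\delta)\le n$.
\end{rem}

\begin{rem}
The domain enters the proof only through the number of cells. If the choice functions under consideration are $L$-Lipschitz functions of $p/I$, we may partition the normalized prices instead, and the exponent $\ell+1$ becomes $\ell$.
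\end{rem}

\section{Efficiency: Testing versus Learning}\label{sec:eff}

This section asks what happens when $\nall$ is replaced by $\nsome$. The replacement fails already for the test of utility maximization with one good.

\begin{proposition}\label{prop:counter}
Let $\ell=1$, $Y=[0,2]$, $\mathcal{P}=\mathcal{I}=[1,2]$ and $L=3$. Let $\cF=\{f\}$, where $f(p,I)=I/p$ is the only demand generated by a strictly monotone preference. For every $\varepsilon\in(0,1)$ there are a distribution $\mu$, an alternative $g\in\cG\setminus\cF(\varepsilon)$, a $\delta\in(0,1)$ and an $n\ge\nsome(\varepsilon,\delta)$ at which the RP characterization of $\cF$ has power less than $1-\delta$.
\end{proposition}

The reason is that a learner can hedge by reporting the center of the set of rationalizers. An RP test must accept even when the null lies at one end of that set and the truth at the other.

The loss is nevertheless limited. Applying the counting argument to all dyadic grids at once sharpens the leading term of Lemma~\ref{lem:learn}.

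\begin{proposition}\label{prop:sharp}
For all $\varepsilon>0$ and $\delta\in(0,1)$,
\[
\nall(\varepsilon,\delta)\le\left\lceil\max\left\{\Big(\frac{24LR}{\varepsilon}\Big)^{\ell+1},\ \frac{8LR}{\varepsilon}\ln\frac1\delta\right\}\right\rceil .
\]
\end{proposition}

On a nondegenerate domain, no learning rule improves on this order.

\begin{thm}\label{thm:order}
Suppose that $Z$ has nonempty interior in $\mathbb{R}^{\ell+1}$ and that $Y$ contains $0$ and at least one other point. Put $\Phi(\varepsilon,\delta)=\varepsilon^{-(\ell+1)}+\varepsilon^{-1}\ln(1/\delta)$. There are $c,C,\varepsilon_0>0$, depending only on $Y$, $Z$ and $L$, such that for $0<\varepsilon\le\varepsilon_0$ and $0<\delta\le1/4$,
\[
c\,\Phi(\varepsilon,\delta)\le\nsome(\varepsilon,\delta)\le\nall(\varepsilon,\delta)\le C\,\Phi(\varepsilon,\delta).
\]
In this range, the conclusion of Theorem~\ref{thm:main} therefore holds whenever $n\ge(C/c)\,\nsome(\varepsilon,\delta)$.
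\end{thm}

\section{Conclusion}\label{sec:conclusion}

The power of RP tests against Lipschitz alternatives follows from two facts. Rationalizers nearly agree on occupied cells, and a random sample is unlikely to leave much probability in empty ones. These facts give the guarantee of GMT with a smaller and explicit sample size. Used at several scales, they also support the connection GMT draw between testing and learning: on nondegenerate domains, an RP test needs at most a constant multiple of the data needed by the best learner.

\appendix

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:learn}}\label{app:lemma}

Let $k,n\ge1$ be integers. Cut the cube containing $Z$ into $k^d$ equal subcubes, assigning each boundary point to the first subcube that contains it. This partitions $Z$ into at most $k^d$ Borel cells of diameter at most $R/k$. Let $U_k$ be the union of the cells that contain none of $z_1,\dots,z_n$.

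\smallskip
\noindent\textbf{Step 1.} Let $x$ be any rationalizer. If $z\notin U_k$, then $z$ shares a cell with some $z_i$. Since $x(z_i)=g(z_i)$,
\begin{equation}\label{eq:cell}
\|x(z)-g(z)\|\le\|x(z)-x(z_i)\|+\|g(z_i)-g(z)\|\le\frac{2LR}{k}.
\end{equation}
On $U_k$ the difference is at most $M$. Hence
\begin{equation}\label{eq:split}
\err_\mu(x,g)\le\frac{2LR}{k}+M\mu(U_k).
\end{equation}

\noindent\textbf{Step 2.} The set $U_k$ has at most $2^{k^d}$ possible values $W$. The event $U_k=W$ requires all $n$ draws to miss $W$, which has probability $(1-\mu(W))^n$. Summing over those $W$ with $\mu(W)\ge t$ gives, for every $t>0$,
\begin{equation}\label{eq:count}
\Pr\big(\mu(U_k)\ge t\big)\le2^{k^d}\max\{1-t,0\}^n\le2^{k^d}e^{-nt}.
\end{equation}

Now take $k=\lceil4LR/\varepsilon\rceil$, $t=\varepsilon/(2M)$ and $n\ge\bar n(\varepsilon,\delta)$. By \eqref{eq:count}, $\mu(U_k)<t$ with probability at least $1-\delta$. On that event, \eqref{eq:split} gives $\err_\mu(x,g)<\varepsilon$ for every rationalizer $x$. \qed

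\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

The size is zero by Definition~\ref{def:rp}(i). Additional observations only remove rationalizers, so for any $n\ge\nall(\varepsilon,\delta)$, with probability at least $1-\delta$, all rationalizers are at distance less than $\varepsilon$ from $g$. On this event none of them belongs to $\cF$. Any dataset with no rationalizer in $\cF$ is rejected by $\cT$, by Definition~\ref{def:rp}(ii) applied to the test that rejects that one dataset. Finally, $\bar n\ge\nall$ by Lemma~\ref{lem:learn}. \qed

\subsection{Proof of Proposition~\ref{prop:counter}}

Here $B(z)=[0,f(z)]$. The gradient of $f$ has norm at most $\sqrt5$ on the square $Z$, so $f\in\cG$.

\smallskip
\noindent\textbf{Step 1 (the test).} Let $g(p,I)=(2-I)/p$. Then $0\le g\le f$ and the gradient of $g$ has norm at most $\sqrt2$, so $g\in\cG$. Let $\mu$ put mass $2\varepsilon/3$ on $(1,2)$, where $f-g=2$, and the remaining mass on $(1,1)$, where $f=g$. Then $\err_\mu(f,g)=4\varepsilon/3>\varepsilon$. The test accepts when every draw equals $(1,1)$, so its power is at most $1-(1-2\varepsilon/3)^n$.

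\smallskip
\noindent\textbf{Step 2 (a learner).} Suppose the data $(z_i,y_i)$ come from an arbitrary $x\in\cG$ and an arbitrary sampling distribution $\nu$. Define
\begin{align*}
x^+(z)&=\min\Big\{f(z),\ \min_i\big(y_i+L\|z-z_i\|\big)\Big\},\\
x^-(z)&=\max\Big\{0,\ \max_i\big(y_i-L\|z-z_i\|\big)\Big\}.
\end{align*}
Both functions are $L$-Lipschitz, they satisfy $0\le x^-\le x\le x^+\le f\le2$, and both equal $y_i$ at $z_i$. So $h=(x^++x^-)/2$ is a rationalizer with $|h-x|\le1$ everywhere. For $k=\lceil8LR/\varepsilon\rceil$, inequality \eqref{eq:cell} then gives $\err_\nu(h,x)\le\varepsilon/4+\nu(U_k)$. By \eqref{eq:count}, $\err_\nu(h,x)<\varepsilon$ except with probability at most
\[
\delta_n:=2^{k^2}(1-3\varepsilon/4)^n.
\]

Since $k$ does not depend on $n$, we have $\delta_n<(1-2\varepsilon/3)^n<1$ for all large $n$. For such $n$ we get $n\ge\nsome(\varepsilon,\delta_n)$ from Step~2, and power less than $1-\delta_n$ from Step~1. \qed

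\subsection{Proof of Proposition~\ref{prop:sharp}}

Let $n$ be the stated bound, put $\lambda=\ln(1/\delta)$, and choose the integer $J\ge0$ with $2^J\le n^{1/d}<2^{J+1}$. By \eqref{eq:count}, the inequalities
\begin{equation}\label{eq:scales}
\mu(U_{2^j})<\frac{2^{jd}+\lambda}{n},\qquad j=1,\dots,J,
\end{equation}
all hold except with probability at most $\delta\sum_{j\ge1}(2/e)^{2^{jd}}$. This is at most $\delta$, because $2^{jd}\ge4j$ and $(2/e)^4<1/2$.

Let $x$ be a rationalizer and let $z\in Z$. Since $U_1=\emptyset$, there is a largest $m\in\{0,\dots,J\}$ with $z\notin U_{2^m}$. Either $m=J$ or $z\in U_{2^{m+1}}$, so \eqref{eq:cell} with $k=2^m$ gives
\[
\|x(z)-g(z)\|\le2LR\Big(2^{-J}+\sum_{j=1}^J2^{1-j}\,\mathbf{1}\{z\in U_{2^j}\}\Big).
\]
We have $2^{-J}<2n^{-1/d}$ and, as $d\ge2$, $\sum_{j=1}^J2^{j(d-1)}\le2n^{1-1/d}$. Integrating, we find that on the event \eqref{eq:scales}
\[
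\err_\mu(x,g)<12LR\,n^{-1/d}+\frac{4LR\lambda}{n}.
\]
Each of the two terms is at most $\varepsilon/2$ by the choice of $n$. \qed

\subsection{Proof of Theorem~\ref{thm:order}}

The upper bound follows from Proposition~\ref{prop:sharp}. For the lower bound, fix a rule that meets Definition~\ref{def:n}(ii) with $n$ observations. The set $Y$ contains a segment starting at $0$, prices are bounded, and $I\ge a>0$. Hence there are a unit vector $v$ and a $\sigma>0$ such that every budget contains the segment from $0$ to $\sigma v$.

\smallskip
\noindent\textbf{Step 1.} Let $0<s\le\sigma$, and let $\mu$ be supported on a finite set $K\subset Z$ whose points are at least $s/L$ apart. For $A\subseteq K$ put
\[
g_A(z)=\max\{0,\ s-L\operatorname{dist}(z,A)\}\,v,\qquad g_\emptyset=0.
\]
Then $g_A\in\cG$, and $g_A$ equals $sv$ on $A$ and $0$ on $K\setminus A$. Fix a sample, and let $V$ be the set of unsampled points of $K$. The functions $g_A$ and $g_{A\triangle V}$ generate the same data and lie at distance $s\mu(V)$. If $s\mu(V)\ge2\varepsilon$, the rule has error at least $\varepsilon$ for one of them, and hence for at least half of all sets $A$. Averaging over $A$ and over the sample gives
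\begin{equation}\label{eq:lower}
\Pr\big(s\mu(V)\ge2\varepsilon\big)\le2\delta\le\tfrac12.
\end{equation}

\noindent\textbf{Step 2.} For $\varepsilon\le\sigma/4$, take $s=4\varepsilon$. Since $Z$ contains a cube, we may take $K$ to be a grid with $|K|\ge c_1\varepsilon^{-d}$, where $c_1>0$ depends only on $Z$ and $L$. Let $\mu$ be uniform on $K$. If $n\le|K|/2$, then $\mu(V)\ge1/2$ for every sample, contradicting \eqref{eq:lower}. Thus $n>c_1\varepsilon^{-d}/2$.

\smallskip
\noindent\textbf{Step 3.} Fix distinct $w,w'\in Z$, and take $K=\{w,w'\}$ and $s=\min\{\sigma,L\|w-w'\|\}$. For $\varepsilon\le s/4$, let $\mu(\{w\})=2\varepsilon/s$. By \eqref{eq:lower} and the inequality $1-q\ge e^{-2q}$ on $[0,1/2]$,
\[
2\delta\ge(1-2\varepsilon/s)^n\ge e^{-4n\varepsilon/s}.
\]
As $\delta\le1/4$, it follows that $n\ge\frac{s}{4\varepsilon}\ln\frac1{2\delta}\ge\frac{s}{8\varepsilon}\ln\frac1\delta$. Averaging this bound with that of Step~2 gives $n\ge c\,\Phi(\varepsilon,\delta)$ for all sufficiently small $\varepsilon$. \qed

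\end{document}
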